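\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{asm}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{frontmatter}

\title{Equilibrium Prices with Heterogeneous Delays in a Continuous Time Gaussian Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine prices in a continuous time, possibly incomplete, market where finitely many exponential investors receive news with different deterministic delays. Their beliefs are Gaussian measures equivalent to the Wiener measure, with bounded kernels. Either a nondegenerate deterministic volatility is prescribed, or the volatility is endogenous and the assets pay Gaussian dividends containing a nondegenerate noise which no investor regards as a predictor. We call an equilibrium regular if drifts and positions have bounded, possibly random, responses to news, and the price drift uses only news that has reached some investor. We prove that for every horizon and all delays there is exactly one regular equilibrium, and that it is Gaussian. No smallness or Markov assumption is needed.
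\end{abstract}

\end{frontmatter}

\section{Introduction and the Main Result}\label{sec:1}

Investors do not react to news at the same speed. The theory of trading with delay takes the price as given and asks what a slow investor should do. In this paper we ask what the delays do to the price, when it has to clear a market of optimizing investors.

The single investor problem with exponential utility was solved by Dolinsky and Zuk \cite{DZ} for Gaussian prices in discrete time, and by Dolinsky \cite{D} for Gaussian prices whose law is equivalent to the Wiener measure. See also \cite{D2} for a mean-reverting market and \cite{SZ} for general control with delay. In economics, slow reaction is a standard explanation of momentum and reversal \cite{HS,Du}. These are discrete time models in which investors are boundedly rational or trade infrequently.

Equilibrium in incomplete Brownian markets is delicate even without delay. For exponential investors and prescribed volatility, it was constructed under smallness conditions in \cite{KXZ}, for bounded Markovian data in \cite{XZ}, and for quadratic endowments up to the explosion time of a Riccati system in \cite{CL}. For endogenous volatility, existence with smooth bounded Markovian data was proved in \cite{ESX}, where uniqueness was left open. Delay adds an infinite dimensional state, namely the positions which are already chosen but not yet held. We know of no earlier existence or uniqueness theorem for continuous time equilibria with such delays.

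Theorem \ref{thm1} gives both in a Gaussian economy. The equilibrium solves a nonlinear system which couples, through the unknown price, one copy of the integral equation of \cite{D} for each investor. The system is globally solvable because market clearing yields an energy identity, (\ref{energy}) below, whatever the delays are. Uniqueness is proved without assuming that prices or strategies are linear.

Let us fix the notation. Let $T>0$, let $X$ be the canonical process on $C([0,T];\mathbb R^d)$, let $\mathbb W$ be the Wiener measure and let $(\mathcal F_t)$ be the augmented filtration of $X$. We think of $X$ as the flow of news. We write $\E=\E_{\mathbb W}$ and $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

A matrix valued kernel on $[0,T]^2$ is identified with its integral operator, and a function of one variable with its multiplication operator. Adjoints are denoted by $*$, transposes by $\top$, and the inner products of $L^2[0,T]$ and $L^2([0,T]^2)$ by $\langle\cdot,\cdot\rangle$. A kernel $K$ is Volterra if it vanishes outside $\Delta:=\{(t,s):s<t\}$, and then $(K\dot X)_t:=\int_0^tK(t,s)dX_s$. All functions are measurable and all relations hold almost everywhere.

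For square integrable $a$ and $f$ with $f(t,s)=f(s,t)^\top$ set
$$\mathcal I(a,f):=\int_0^Ta(t)\cdot dX_t+\int_0^T\left(\int_0^tf(t,s)dX_s\right)\cdot dX_t .$$
We use Shepp's formula \cite{S,C} in the following form, which in any dimension is obtained by expanding in an eigenbasis of $f$. If $\Lambda:=I-f$ is positive definite, then $e^{\mathcal I(a,f)}\in L^p(\mathbb W)$ for some $p>1$. After normalization it is the density of the Gaussian measure under which
\begin{equation}\label{shepp}
\int_0^Th\cdot dX\sim N\left(\langle h,\Lambda^{-1}a\rangle,\langle h,\Lambda^{-1}h\rangle\right),\ \ h\in L^2[0,T].
\end{equation}

There are $n$ investors, $m$ risky assets in zero net supply, and cash with zero interest. Investor $i$ has risk tolerance $w_i>0$ and beliefs
\begin{equation}\label{belief}
\frac{d\mathbb P_i}{d\mathbb W}=\exp\left(c_i+\mathcal I(a_i,f_i)\right),
\end{equation}
where $a_i$ and $f_i$ are bounded and $\Lambda_i:=I-f_i$ is positive definite. Her delay in asset $k$ is described by an arbitrary Borel function $\tau_i^k$ with $0\le\tau_i^k(t)\le t$. Her set of strategies $\mathcal A_i$ consists of the progressively measurable $\mathbb R^m$-valued processes $\gamma$ such that $\gamma^k_t$ is $\mathcal F_{\tau_i^k(t)}$-measurable and $\int_0^T|\gamma_t|^2dt$ has all moments under $\mathbb W$. Thus, as in \cite{D}, prices too are observed with delay. Given a price process $S$, her problem is to
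\begin{equation}\label{problem}
\mbox{Maximize}\ \ \E_{\mathbb P_i}\left[-\exp\left(-\frac1{w_i}\int_0^T\gamma_t\cdot dS_t\right)\right]\ \ \mbox{over}\ \ \gamma\in\mathcal A_i .
\end{equation}

Prices have the form $dS_t=\sigma_tdX_t+\mu_tdt$. Fix $\xi\in\mathbb R^m$ and a bounded function $\nu:[0,T]\to\mathbb R^{m\times d}$. We treat the two usual ways of specifying the assets.
\begin{itemize}
\item[(D)] The dividends are given: $S_T=\xi+\int_0^T\nu(t)dX_t$. We set $\delta:=1$.
\item[(V)] The volatility is given: $S_0=\xi$ and $\sigma=\nu$. We set $\delta:=0$.
\end{itemize}

\begin{asm}\label{asm}
There is a bounded function $e:[0,T]\to\mathbb R^{d\times m}$ such that $\nu(s)e(s)=I$. In case (D) it also satisfies $f_i(t,s)e(s)=0$ for all $i$ and $s<t$.
\end{asm}

In case (V) this is just nondegeneracy, and $d=m=1$, $\nu\equiv1$ gives prices of the type studied in \cite{D}. In case (D) it says that the dividends are exposed to shocks which nobody uses to predict later news. This holds if each dividend contains its own independent Brownian component, however small, on whose law the investors agree. The assumption prevents the endogenous volatility from losing rank, which is the classical obstruction to equilibrium in incomplete markets \cite{Ha}.

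For $\Phi\in L^2(\mathbb W)$ we write the It\^o representation as $\Phi=\E\Phi+\int_0^T\nabla_s\Phi\,dX_s$. A progressively measurable process $\phi$ is \emph{regular} if $\phi_t\in L^2(\mathbb W)$ and $|\E\phi_t|+|\nabla_s\phi_t|$ is bounded by a constant. The response $\nabla_s\phi_t$ may be random. For instance, by the Clark--Ocone formula, adapted and uniformly Lipschitz functionals of the path with bounded means are regular.

\begin{defn}\label{def}
A regular equilibrium consists of a price $S$ which satisfies (D) or (V), with $\sigma$ bounded and $\mu$ regular, and of regular strategies $\gamma_i\in\mathcal A_i$, such that the following hold.
\begin{itemize}
\item[(a)] Each $\gamma_i$ solves (\ref{problem}), and $\sum_i\gamma_i=0$.
\item[(b)] The drift $\lambda_i$ of $X$ under the pricing measure $\mathbb Q_i$ is regular. Here $d\mathbb Q_i/d\mathbb P_i$ is proportional to $\exp(-w_i^{-1}\int_0^T\gamma_i\cdot dS)$.
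\item[(c)] $\mu^k_t$ is $\mathcal F_{\max_i\tau_i^k(t)}$-measurable for every $k$.
\end{itemize}
\end{defn}

Condition (c) is void if each asset has an investor without delay. In general it is needed for uniqueness. Indeed, in case (V) with $n=m=1$ and $\mathbb P_1=\mathbb W$, every regular $\mu$ with $\E_{\tau_1(t)}\mu_t=0$ clears the market. By the stochastic Fubini theorem, conditions (D) and (V) read
\begin{equation}\label{vol}
S_0=\xi-\delta\int_0^T\E\mu_t\,dt,\qquad \sigma_s=\nu(s)-\delta\int_s^T\nabla_s\mu_t\,dt .
\end{equation}

The delays enter the solution through the diagonal $m\times m$ matrices
$$\chi_i(t,s):=\mathrm{diag}\left(\mathbb I_{s<\tau_i^k(t)}\right)_{k\le m},\qquad \pi_i:=\frac{w_i\chi_i}{\sum_jw_j\chi_j},$$
where $0/0:=0$. For $b=(b_1,\dots,b_n)$ put
\begin{equation}\label{proj}
\pi b:=\sum_j\pi_jb_j,\qquad (\Pi b)_i:=\chi_i(b_i-\pi b).
\end{equation}
Thus $\pi(t,s)$ averages over the investors whose position at time $t$ can depend on the news of time $s$. Inner products of $n$-tuples are always weighted by $w_i$. Then $\Pi$ is the orthogonal projection onto the feasible net trades $\{b:\ b_i=\chi_ib_i,\ \sum_iw_ib_i=0\}$. On kernels, $\chi_i$, $\pi$ and $\Pi$ act pointwise in $(t,s)$.

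The unknowns are Volterra kernels $G_i$ of size $d\times d$, and $A_i$, $M$ of size $m\times d$. Write $G=(G_i)_{i\le n}$, $A=(A_i)_{i\le n}$ and
\begin{equation}\label{V}
\sigma(s):=\nu(s)-\delta\int_s^TM(t,s)dt,\qquad V:=\sigma+M,\qquad \Gamma_i:=\Lambda_i+V^*A_i .
\end{equation}

Our result is the following.

\begin{thm}\label{thm1}
Consider case (D) or case (V), and suppose that Assumption \ref{asm} holds. There is a unique triple $(G,A,M)$ of bounded Volterra kernels such that on $\Delta$, for all $i$,
\begin{equation}\label{system}
\Gamma_iG_i+V^*A_i=f_i,\qquad A=\Pi A,\qquad \Pi VG=0,\qquad M+\pi VG=0 .
\end{equation}
There are unique bounded functions $\bar x_i,\bar b_i,\bar u$ such that, for all $i$,
\begin{equation}\label{mean}
\Gamma_i\bar x_i+V^*\bar b_i=a_i,\qquad \sum_jw_j\bar b_j=0,\qquad V\bar x_i+\bar u=0 .
\end{equation}
The economy has exactly one regular equilibrium. Its volatility is the deterministic function in (\ref{V}), $S_0$ is given by (\ref{vol}), and
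\begin{equation}\label{equil}
\mu=\bar u+M\dot X,\qquad \gamma_i=w_i\left(\bar b_i+A_i\dot X\right).
\end{equation}
The value of investor $i$ is
\begin{equation}\label{value}
-\exp\left(c_i+\left\langle a_i-\tfrac12\Lambda_i\bar x_i,\bar x_i\right\rangle+\left\langle f_i-\tfrac12\Lambda_iG_i,G_i\right\rangle\right).
\end{equation}
\end{thm}

\begin{rem}
An endowment $\mathcal I(a,f)$ with bounded coefficients and finite expected utility is absorbed into (\ref{belief}) by replacing $(a_i,f_i)$ with $(a_i-a/w_i,f_i-f/w_i)$ and renormalizing. Assumption \ref{asm} then refers to the new kernels. So the theorem also covers hedging needs under common beliefs. In case (D) it covers any constant supply, since initial holdings change only the functions $a_i$. We make no claim about equilibria which are not regular.
\end{rem}

\begin{rem}
For $d=m=1$ and $V=I$, the first equation in (\ref{system}) is the integral equation of Theorem 1 in \cite{D}, with $G_i=-g$ and $A_i=\kappa$. There it splits into linear Fredholm and Volterra equations. Here $V$ is unknown and the system is cubic.
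\end{rem}

\subsection{Computational Example}

We place the example of \cite{D} in equilibrium. Let $T=1$, $d=2$, $m=1$ and $S_1=X^1_1+X^2_1$. Investor $i$ believes that $X$ is a planar Brownian motion plus $(0,tY)$, where $Y$ is an independent centered normal variable with variance $\theta\phi_i/(1-\theta\phi_i)$. Here $\phi_i\in[0,1)$ and $\theta\in[0,1]$. Then $a_i=0$ and $f_i\equiv\theta\,\mathrm{diag}(0,\phi_i)$, and Assumption \ref{asm} holds with $e=(1,0)^\top$. The number $\phi_i$ measures how strongly investor $i$ extrapolates trends.

Let $\tau_i(t)=(t-h_i)^+$ with $h_1=0$ and $0\le h_i<1$, and set
$$\bar\phi(r):=\frac{\sum_iw_i\phi_i\mathbb I_{h_i<r}}{\sum_iw_i\mathbb I_{h_i<r}},\ \ r>0 .$$
Theorem \ref{thm1} applies for every $\theta$. By the implicit function theorem (see the proof of Lemma \ref{exist}), its solution is $\theta(G^1,A^1,M^1)+O(\theta^2)$ in the uniform norm, where
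$$G^1_i+\nu^\top A^1_i=\mathrm{diag}(0,\phi_i),\quad A^1=\Pi A^1,\quad \Pi\nu G^1=0,\quad M^1=-\pi\nu G^1 .$$
Multiply the first equation by $\nu=(1,1)$, and apply $\Pi$ and $\pi$. This gives
$$A^1_i(t,s)=\tfrac12\mathbb I_{t-s>h_i}\left(0,\phi_i-\bar\phi(t-s)\right),\qquad M^1(t,s)=-\left(0,\bar\phi(t-s)\right).$$
In particular $\sigma(s)=\left(1,1+\theta\int_0^{1-s}\bar\phi(r)dr\right)+O(\theta^2)$.

Suppose that the investors are right on average, so that the true law of $X$ has the kernel $f\equiv\theta\,\mathrm{diag}(0,\bar\phi(1))$. By (\ref{shepp}), the price increments have covariance operator $V(I-f)^{-1}V^*$. Hence for $s<t$
$$\mathrm{Cov}(dS_t,dS_s)=\left(\theta\left(\bar\phi(1)-\bar\phi(t-s)\right)+O(\theta^2)\right)dt\,ds .$$
To first order, there is momentum at lag $r$ if the investors with delay below $r$ extrapolate less than the whole population, and reversal if they extrapolate more. The first order term vanishes beyond the longest delay, and it vanishes at all lags if there are no delays.

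\section{Proof of Theorem \ref{thm1}}\label{sec:2}

We denote by $C$ and $c$ positive constants which may change from line to line, and by $\|\cdot\|_p$ the $L^p$ norm in one time variable. The first lemma is a standard fact about saddle point systems (see \cite{Br}).

\begin{lem}\label{saddle}
Let $\Gamma:\mathcal H\to\mathcal H$ and $U:\mathcal H\to\mathcal H'$ be bounded operators between Hilbert spaces. Suppose that $\langle x,\Gamma x\rangle\ge c\|x\|^2$ and that $U$ has a bounded right inverse $E$. Then the system $\Gamma x+U^*b=p$, $Ux=q$ has a unique solution, and $\|x\|+\|b\|\le C(\|p\|+\|q\|)$, where $C$ depends only on $c$, $\|\Gamma\|$ and $\|E\|$.
\end{lem}
\textbf{Proof:}
By the Lax--Milgram theorem there is a unique $x\in Eq+\ker U$ such that $p-\Gamma x\perp\ker U$, and it obeys the stated bound. Since $U$ is onto, $(\ker U)^\perp$ is the range of $U^*$. So $p-\Gamma x=U^*b$, and necessarily $b=E^*(p-\Gamma x)$.
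\qed

\medskip
We will solve (\ref{system}) by continuation. In the next three lemmas $f_i$ is replaced by $\theta f_i$, $\theta\in[0,1]$, also in the definition of $\Lambda_i$. This preserves Assumption \ref{asm}, and $\Lambda_i\ge cI$ uniformly in $\theta$. The constants in these lemmas depend on the data of the economy, but not on $\theta$ or on the solution considered.

\begin{lem}\label{apriori}
Let $Z=(G,A,M)$ be a bounded solution of (\ref{system}). Set
$$N_i:=VG_i+M,\qquad R_i:=\Lambda_i+V^*A_i+A_i^*V .$$
Then $\chi_iN_i=0$ and
\begin{equation}\label{factor}
(I+G_i)^*R_i(I+G_i)=I .
\end{equation}
Moreover, $\langle x,\Gamma_ix\rangle\ge c\|x\|_2^2$ for all $x$, $\sigma e=I$, and $|Z|\le C$.
\end{lem}
\textbf{Proof:}
We have $\chi_iN_i=(\Pi VG)_i=0$. Since $V(I+G_i)=\sigma+N_i$,
$$R_i(I+G_i)-I=\left(\Gamma_iG_i+V^*A_i-\theta f_i\right)+A_i^*\sigma+A_i^*N_i .$$
The first two terms vanish on $\Delta$. From $A_i=\chi_iA_i$ and the monotonicity of $\chi_i(r,\cdot)$ we get
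\begin{equation}\label{nest}
A_i(r,t)=\chi_i(r,s)A_i(r,t),\ \ s<t .
\end{equation}
Therefore $(A_i^*N_i)(t,s)=\int A_i(r,t)^\top\chi_i(r,s)N_i(r,s)dr=0$ on $\Delta$ as well. Kernels which vanish on $\Delta$ form an algebra, and it contains $G_i^*$. So the kernel $(I+G_i)^*R_i(I+G_i)-I$ vanishes on $\Delta$. It is self-adjoint, hence zero. This proves (\ref{factor}). In particular $R_i$ is positive definite, and
$$\langle x,\Gamma_ix\rangle=\tfrac12\langle x,(\Lambda_i+R_i)x\rangle\ge c\|x\|_2^2 .$$

Next, fix $s$ and $v\in\mathbb R^d$, and put $x_i=G_i(\cdot,s)v$, $b_i=A_i(\cdot,s)v$. These functions vanish on $[0,s]$, and $\langle Vx,b\rangle=\langle\Pi Vx,b\rangle=0$. Pair the first equation of (\ref{system}) with $w_ix_i$ and sum over $i$. We obtain the energy identity
\begin{equation}\label{energy}
\frac12\sum_iw_i\langle x_i,(\Lambda_i+R_i)x_i\rangle=\theta\sum_iw_i\langle x_i,f_i(\cdot,s)v\rangle .
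\end{equation}
It follows that
\begin{equation}\label{Gbound}
\|G(\cdot,s)\|_2\le C .
\end{equation}
In case (D), the right side of (\ref{energy}) vanishes when $v$ is a column of $e(s)$. Hence $G_i(\cdot,s)e(s)=0$ for all $i$, so $M(\cdot,s)e(s)=0$ and $\sigma(s)e(s)=I$. In case (V) the last equality is assumed.

It remains to bound $Z$. The last equation of (\ref{system}) gives
\begin{equation}\label{Mbound}
|M(t,s)|\le C|\sigma(t)||G(t,s)|+C\int_s^t|M(t,r)||G(r,s)|dr .
\end{equation}
Integrate in $t$, and use (\ref{Gbound}) and $|\sigma(t)|\le C+\|M(\cdot,t)\|_1$. For $p=1$ this yields
$$\|M(\cdot,s)\|_p^2\le C+C\int_s^T\|M(\cdot,r)\|_p^2dr .$$
By the Gronwall inequality, $|\sigma|\le C$. With this bound, (\ref{Mbound}) and the Minkowski inequality give the same display for $p=2$. Thus $\|M(\cdot,s)\|_2\le C$.

Let $K_i:=A_i+A_iG_i$. On $\Delta$ we have $\sigma^\top K_i=\theta f_i-\Lambda_iG_i-M^*K_i$. Multiplication by $e(t)^\top$ gives
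$$|K_i(t,s)|^2\le C+C|G(t,s)|^2+C\int_t^T|K_i(r,s)|^2dr .$$
The Gronwall inequality, applied to the last integral as a function of $t$, shows that $\|K_i(\cdot,s)\|_2\le C$. Consequently $|M^*K_i|\le C$. Finally, at each point of $\Delta$,
$$G_i+\sigma^\top A_i=\theta f_i+\theta f_iG_i-M^*K_i-\sigma^\top A_iG_i,\qquad \Pi\sigma G=-\Pi MG .$$
Apply Lemma \ref{saddle} to each column of this finite dimensional system, with $\mathcal H'$ the range of $\Pi(t,s)$, $\Gamma=I$, $U=\Pi(t,s)\sigma(t)$ and $E=e(t)$. Together with (\ref{Gbound}) and (\ref{Mbound}) this gives
$$|Z(t,s)|^2\le C+C\int_s^t|Z(t,r)|^2dr .$$
The Gronwall inequality in $s$ completes the proof.
\qed

\begin{lem}\label{linear}
Fix a bounded solution of (\ref{system}) and $s\in[0,T)$. Let $\chi_i(t)$, $t\in(s,T]$, be any diagonal matrices with entries in $\{0,1\}$, and define $\pi,\Pi$ from them as in (\ref{proj}). Let $h=(h^1,h^2,h^3)\in L^2(s,T]$ with $h^2=\Pi h^2$. Then the system
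\begin{equation}\label{lin}
\Gamma_ix_i+V^*b_i=h^1_i,\qquad b=\Pi b,\qquad \Pi Vx=h^2,\qquad u+\pi Vx=h^3
\end{equation}
on $(s,T]$ has a unique square integrable solution $z=(x,b,u)$ which vanishes on $[0,s]$. Uniformly in $s$ and $(\chi_i)$,
\begin{equation}\label{linest}
|z(t)|\le C\left(|h(t)|+\|h\|_1\right).
\end{equation}
\end{lem}
\textbf{Proof:}
By Lemma \ref{apriori}, $Ve=I+Me$, and $Me$ is a Volterra kernel bounded by $C$. Hence $e(I+Me)^{-1}$ is a right inverse of $V$ on $L^2(s,T]$, of norm at most $C$. Lemma \ref{saddle} with $U=\Pi V$ gives existence, uniqueness and $\|z\|_2\le C\|h\|_2$.

Write (\ref{lin}) as $L_0z+Jz=h$, where $L_0$ is obtained by replacing $\Gamma_i$ with $I$ and $V$ with $\sigma$. The operator $J$ has a kernel bounded by $C$. The operator $L_0$ acts pointwise in $t$, and $|(L_0^{-1}h)(t)|\le C|h(t)|$ by Lemma \ref{saddle}. The function $z-L_0^{-1}h$ solves (\ref{lin}) with right side $-JL_0^{-1}h$, so its $L^2$ norm is at most $C\|h\|_1$. Thus $\|z\|_1\le C\|h\|_1$, and (\ref{linest}) follows from $z=L_0^{-1}(h-Jz)$.
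\qed

\begin{lem}\label{exist}
For every $\theta\in[0,1]$, the system (\ref{system}) has a bounded solution.
\end{lem}
\textbf{Proof:}
Let $\mathcal B$ be the Banach space of bounded triples $Z=(G,A,M)$ on $\Delta$ with $A=\Pi A$. The system reads $\Psi(\theta,Z)=0$, where
$$\Psi(\theta,Z):=\left((\Gamma_iG_i+V^*A_i-\theta f_i)_{i\le n},\ \Pi VG,\ M+\pi VG\right)\Big|_\Delta$$
is a continuous polynomial map into $\mathcal B$. Clearly $\Psi(0,0)=0$.

At a solution, the derivative of $\Psi$ in the direction $\tilde Z=(\tilde G,\tilde A,\tilde M)$ is $\mathcal L\tilde Z+\mathcal K\tilde Z$, where
\begin{align*}
\mathcal L\tilde Z&=\left((\Gamma_i\tilde G_i+V^*\tilde A_i)_{i\le n},\ \Pi V\tilde G,\ \tilde M+\pi V\tilde G\right)\Big|_\Delta,\\
\mathcal K\tilde Z&=\left((\tilde V^*A_i(I+G_i)+V^*\tilde A_iG_i)_{i\le n},\ \Pi\tilde VG,\ \pi\tilde VG\right)\Big|_\Delta .
\end{align*}
Here $\tilde V=\tilde\sigma+\tilde M$ and $\tilde\sigma(s)=-\delta\int_s^T\tilde M(t,s)dt$. For each $s$, the operator $\mathcal L$ acts on $\tilde Z(\cdot,s)$ as in (\ref{lin}). The first paragraph of the proof of Lemma \ref{linear} applies equally in $L^2(\Delta)$, so $\mathcal L$ is invertible there. Its inverse satisfies (\ref{linest}) for almost every $s$, and therefore maps $\mathcal B$ into $\mathcal B$.

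Since $|Z|\le C$, we have
$$|\mathcal K\tilde Z(t,s)|\le C\left(\|\tilde Z(\cdot,t)\|_1+\int_s^t|\tilde Z(t,r)|dr+\int_s^T\|\tilde Z(\cdot,r)\|_1dr\right),$$
and so $\|\mathcal K\tilde Z(\cdot,s)\|_1\le C\int_s^T\|\tilde Z(\cdot,r)\|_1dr$. For $\beta\ge1$, give $\mathcal B$ the equivalent norm
$$\mathop{\mathrm{ess\,sup}}_s\ e^{\beta s}\left(\|\tilde Z(\cdot,s)\|_1+\beta^{-1}\|\tilde Z(\cdot,s)\|_\infty\right).$$
In this norm $\|\mathcal K\|\le C/\beta$ and $\|\mathcal L^{-1}\|\le C$, with $C$ independent of $\beta$. Fixing a large $\beta$, we see that $D_Z\Psi$ is invertible at every solution, with a uniformly bounded inverse.

Let $\Psi(\theta_0,Z_0)=0$. All solutions lie in a fixed ball, and the derivatives of $\Psi$ are bounded on bounded sets. Hence there is $\epsilon>0$, independent of $(\theta_0,Z_0)$, such that for $|\theta-\theta_0|\le\epsilon$ the map
$$Z\mapsto Z-D_Z\Psi(\theta_0,Z_0)^{-1}\Psi(\theta,Z)$$
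is a contraction of a small closed ball around $Z_0$ into itself. Starting from $\theta=0$, we cover $[0,1]$ in finitely many steps.
\qed

\medskip
From now on $\theta=1$, and we turn to the \textbf{proof of Theorem \ref{thm1}}.

\medskip\noindent
\textbf{Proof:}
Fix any bounded solution $(G,A,M)$ of (\ref{system}). The system (\ref{mean}) is (\ref{lin}) with $s=0$, $\chi_i\equiv I$ and $h=((a_i)_{i\le n},0,0)$. So it has a unique solution, and this solution is bounded. Define $S$ and $\gamma_i$ as in the theorem. In Step I we show that they form a regular equilibrium. Steps II--IV show that there is no other.

\medskip\noindent
\textbf{Step I:}
We follow the verification argument of \cite{BD,DZ,D}. The relations $A=\Pi A$ and $\sum_iw_i\bar b_i=0$ give $\gamma_i\in\mathcal A_i$ and $\sum_i\gamma_i=0$. The relation $M=-\pi VG$ gives (c), and (\ref{vol}) holds by construction.

Put $Y_i:=w_i^{-1}\int_0^T\gamma_i\cdot dS$. The It\^o product formula and the stochastic Fubini theorem give
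$$Y_i=\mathrm{const}+\mathcal I\left(V^*\bar b_i+A_i^*\bar u,\ V^*A_i+A_i^*V\right).$$
By (\ref{mean}), $a_i-V^*\bar b_i-A_i^*\bar u=R_i\bar x_i$. Thus $e^{-Y_i}d\mathbb P_i/d\mathbb W$ is proportional to $\exp\mathcal I(R_i\bar x_i,I-R_i)$. By (\ref{shepp}) and (\ref{factor}), $\mathbb Q_i$ is a well defined Gaussian measure, under which $\int h\cdot dX$ has mean $\langle h,\bar x_i\rangle$ and variance $\|(I+G_i)^*h\|_2^2$.

Define the bounded Volterra kernel $\ell_i$ by $I-\ell_i=(I+G_i)^{-1}$, and set
$$\lambda_i:=(I-\ell_i)\bar x_i+\ell_i\dot X,\qquad W_i:=X-\int_0^\cdot\lambda_{i,t}\,dt .$$
Under $\mathbb Q_i$, the variable $\int h\cdot dW_i$ is centered normal with variance $\|h\|_2^2$. Also $\lambda_i=\bar x_i+G_i\dot W_i$. Hence $W_i$ is a $\mathbb Q_i$-Brownian motion which generates $(\mathcal F_t)$; this is the representation of Hitsuda \cite{H}. In particular (b) holds.

The drift of $S$ under $\mathbb Q_i$ is
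\begin{equation}\label{drift}
\sigma\lambda_i+\mu=V\bar x_i+\bar u+N_i\dot W_i=N_i\dot W_i .
\end{equation}
Since $\chi_iN_i=0$, its $k$-th coordinate at time $t$ has zero $\mathbb Q_i$-conditional mean given $\mathcal F_{\tau_i^k(t)}$. The density $d\mathbb Q_i/d\mathbb W$ lies in some $L^p$ with $p>1$, so for $\gamma\in\mathcal A_i$ the variable $\int|\gamma|^2dt$ has all moments under $\mathbb Q_i$. Therefore $Y:=w_i^{-1}\int_0^T\gamma\cdot dS$ satisfies $\E_{\mathbb Q_i}Y=0$. The Jensen inequality gives
$$\E_{\mathbb P_i}\left[e^{-Y}\right]=\E_{\mathbb P_i}\left[e^{-Y_i}\right]\E_{\mathbb Q_i}\left[e^{Y_i-Y}\right]\ge\E_{\mathbb P_i}\left[e^{-Y_i}\right],$$
which proves (a).

Since $\E_{\mathbb Q_i}Y_i=0$, we have $\log\E_{\mathbb P_i}[e^{-Y_i}]=\E_{\mathbb Q_i}[\log(d\mathbb P_i/d\mathbb Q_i)]$. The Girsanov theorem and the It\^o isometry give
\begin{align*}
\E_{\mathbb Q_i}\left[\log(d\mathbb Q_i/d\mathbb W)\right]&=\tfrac12\langle\bar x_i,\bar x_i\rangle+\tfrac12\langle G_i,G_i\rangle,\\
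\E_{\mathbb Q_i}\left[\mathcal I(a_i,f_i)\right]&=\langle a_i+\tfrac12f_i\bar x_i,\bar x_i\rangle+\langle f_i+\tfrac12f_iG_i,G_i\rangle ,
\end{align*}
and (\ref{value}) follows.

\medskip\noindent
\textbf{Step II:}
Consider any regular equilibrium, and mark its ingredients with primes. In this step we show that its deviation from (\ref{equil}) satisfies (\ref{lin}) with error terms. Set $g_i:=\gamma_i/w_i$, $g'_i:=\gamma'_i/w_i$ and
\begin{gather*}
u:=\mu'-\mu,\qquad b_i:=g_i'-g_i,\qquad l_i:=\lambda_i'-\lambda_i,\qquad \varsigma:=\sigma'-\sigma,\\
x_i:=(I+G_i)l_i,\qquad y_i:=Vx_i+u,\qquad \zeta_s(t):=\nabla_s(x,b,u)_t .
\end{gather*}
The processes $u,b_i,l_i,x_i,y_i$ are regular, so $\zeta$ is bounded. From now on constants may depend on both equilibria. By (\ref{vol}) and the definitions,
\begin{equation}\label{small}
|\varsigma_s|\le C\|\zeta_s\|_1,\qquad |\nabla_sl_{i,t}|+|\nabla_sy_{i,t}|\le C\left(|\zeta_s(t)|+\|\zeta_s\|_1\right).
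\end{equation}
Continuous martingales with bounded quadratic variation have Gaussian tails. So for every regular $\phi$,
\begin{equation}\label{tail}
\E\exp\left(c|\E_s\phi_t|^2\right)\le C,\ \ s\le t .
\end{equation}
We drop the index $i$ while dealing with a single investor.

\emph{The first order condition.} Let $W':=X-\int_0^\cdot\lambda'dt$. A regular $\phi$ satisfies
$$\phi_t=\E\phi_t+\int_0^t\nabla_s\phi_t\,dW'_s+\int_0^t\nabla_s\phi_t\,\lambda_s'ds .$$
For $\phi=\lambda'$, the Gronwall inequality shows that $\lambda'_t$ has Gaussian tails under $\mathbb Q'$, uniformly in $t$. The same then holds for every regular process. Hence for bounded $\eta\in\mathcal A$, the gain $\int\eta\cdot dS'$ has all exponential moments under $\mathbb Q'$.

We may therefore differentiate the expected utility of $\gamma'+\epsilon\eta$ at $\epsilon=0$, which gives $\E_{\mathbb Q'}\int_0^T\eta\cdot(\sigma'\lambda'+\mu')dt=0$. By (\ref{drift}) and $\sigma+N=V(I+G)$,
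$$\sigma'\lambda'+\mu'=N\dot W'+(\sigma+N)l+u+\varsigma\lambda'=N\dot W'+y+\varsigma\lambda' .$$
As $\chi N=0$ and $\eta$ is arbitrary, $\E_{\mathbb Q'}[y^k_t+\varsigma^k_t\lambda'_t|\mathcal F_\tau]=0$, where $\tau=\tau^k(t)$ and $\varsigma^k$ is the $k$-th row of $\varsigma$. Substituting $y_t^k=\E_\tau y_t^k+\int_\tau^t\nabla_ry^k_t\,dX_r$, we obtain
\begin{equation}\label{foc}
\E_\tau y_t^k=-\int_\tau^t\E_{\mathbb Q'}\left[\nabla_ry^k_t\,\lambda'_r\,|\mathcal F_\tau\right]dr-\E_{\mathbb Q'}\left[\varsigma^k_t\lambda'_t\,|\mathcal F_\tau\right].
\end{equation}

\emph{The density of the pricing measure.} In each equilibrium, the variable $\int\lambda\cdot dX-\frac12\|\lambda\|_2^2+\int g\cdot dS$ equals $\log(d\mathbb P/d\mathbb W)$ up to a constant. Subtraction gives
\begin{align}\label{dens}
&\int_0^T\left(l+\sigma^\top b+\varsigma^\top g'\right)\cdot dX\nonumber\\
&=\mathrm{const}+\tfrac12\|\lambda'\|_2^2-\tfrac12\|\lambda\|_2^2-\langle g',\mu'\rangle+\langle g,\mu\rangle .
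\end{align}
For regular $\phi,\psi$, apply the It\^o product formula to $t\mapsto\E_t\phi_v\cdot\E_t\psi_v$ and integrate in $v$. Writing $\nabla$ of a scalar as a column, we get
\begin{align*}
\nabla_t\langle\phi,\psi\rangle&=\int_t^T\left((\nabla_t\phi_v)^\top\E_t\psi_v+(\nabla_t\psi_v)^\top\E_t\phi_v\right)dv\\
&\quad+\nabla_t\int_0^T\int_r^T\nabla_r\phi_v\cdot\nabla_r\psi_v\,dv\,dr .
\end{align*}
Apply $\nabla_t$ to (\ref{dens}), recalling that $\nabla\lambda=\ell$, $\nabla g=A$ and $\nabla\mu=M$. The result is
\begin{equation}\label{rho}
\rho_t:=\E_t\left[\left((I-\ell^*)l+V^*b+A^*u\right)_t\right]=\rho^0_t+\int_t^T\nabla_t\kappa_r\,dr,
\end{equation}
where
\begin{align*}
\rho^0_t&:=-\varsigma_t^\top g'_t+\int_t^T\left((\nabla_tl_v)^\top\E_t\lambda'_v-(\nabla_tb_v)^\top\E_t\mu'_v-(\nabla_tu_v)^\top\E_tg'_v\right)dv,\\
\kappa_r&:=\int_r^T\left(\tfrac12|\nabla_r\lambda'_v|^2-\tfrac12|\ell(v,r)|^2-\nabla_rg'_v\cdot\nabla_r\mu'_v+A(v,r)\cdot M(v,r)\right)dv .
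\end{align*}
The process $\kappa$ is adapted. All the responses above are bounded. We use (\ref{small}), and in $\rho^0$ we truncate the unbounded factors at a level $L\ge1$. By (\ref{tail}),
\begin{equation}\label{rhoest}
|\kappa_r|\le C\|\zeta_r\|_1,\qquad \E|\rho^0_t|^2\le CL^2\E\|\zeta_t\|_1^2+Ce^{-cL^2}.
\end{equation}

\emph{The linear system.} For $s<t$ define
$$p_{i,s}(t):=\nabla_s\rho_{i,t},\qquad q_{i,s}(t):=\chi_i(t,s)\nabla_sy_{i,t}.$$
By (\ref{factor}), $(I-\ell_i^*)l_i=R_ix_i$. Also $R_ix_i+A_i^*u=\Gamma_ix_i+A_i^*y_i$. Apply $\nabla_s$ to the definition of $\rho_{i,t}$ and use (\ref{nest}). This gives the first of the following equations on $(s,T]$:
\begin{gather*}
\Gamma_i\nabla_sx_i+V^*\nabla_sb_i=p_{i,s}-A_i^*q_{i,s},\qquad \nabla_sb=\Pi\nabla_sb,\\
\Pi V\nabla_sx=\Pi q_s,\qquad \nabla_su+\pi V\nabla_sx=\pi q_s .
\end{gather*}
The second equation expresses the delays and market clearing. The third holds because $\Pi$ annihilates tuples with equal entries. The fourth holds because $\nabla_su=\sum_j\pi_j\nabla_su$, by (c). Lemma \ref{linear}, applied pathwise to each column, now gives
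\begin{equation}\label{zeta}
|\zeta_s(t)|\le C\left(|p_s(t)|+|q_s(t)|+\|p_s\|_1+\|q_s\|_1\right).
\end{equation}

\medskip\noindent
\textbf{Step III:}
We prove that $\zeta=0$ by backward induction. The truncation level $L$ will be sent to infinity, a device known from backward equations with locally Lipschitz coefficients \cite{Ba}.

We first bound the conditional expectations in (\ref{foc}). Let $\tau\le r$, let $J:=\int_\tau^r|\lambda'_v|^2dv$, and let $\Phi$ be an $\mathcal F_r$-measurable row vector with $|\Phi|\le C$. We have $\E_\tau\exp(2\int_\tau^r\lambda'\cdot dX-2J)\le1$. So the Bayes formula and the Cauchy--Schwarz inequality give
$$\left|\E_{\mathbb Q'}[\Phi\lambda'_r|\mathcal F_\tau]\right|^2\le\E_\tau\left[|\Phi|^2|\lambda'_r|^2e^J\right].$$
By (\ref{tail}) and the Jensen inequality, $\E\exp(cJ/(r-\tau))\le C$ for $r>\tau$. Hence the event $\{|\lambda'_r|>L\}\cup\{J>L^2(r-\tau)\}$ has probability at most $Ce^{-cL^2}$. Moreover, there is $\epsilon_0>0$ such that $\E e^{4J}\le C$ whenever $r-\tau\le\epsilon_0$. For such $r,\tau$, the H\"older inequality on that event yields
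\begin{equation}\label{bayes}
\E\left|\E_{\mathbb Q'}[\Phi\lambda'_r|\mathcal F_\tau]\right|^2\le L^2e^{L^2(r-\tau)}\E|\Phi|^2+Ce^{-cL^2}.
\end{equation}

Suppose that $\zeta_s=0$ for $s>s_0$, which is trivially true for $s_0=T$. Let $0<\epsilon\le\epsilon_0$, $s_1:=(s_0-\epsilon)^+$ and $\beta\ge2L^2$. The constants below do not depend on $s_0,\epsilon,\beta$ or $L$. For $s\in[s_1,s_0]$ and $t\ge s$ put
$$\omega(s,t):=\frac{e^{2\beta(s-s_0)}}{1+\beta e^{-\beta(t-s)}},\qquad \tn{\phi}^2:=\E\int_{s_1}^{s_0}\int_s^T\omega(s,t)|\phi_s(t)|^2dt\,ds .$$
We have $\omega\le1$ and $\partial_s\log\omega\ge\beta$. So, within the domain of $\omega$,
\begin{equation}\label{w1}
\omega(s,t)e^{\beta(r-s)}\le\omega(r,t)\ \ \mbox{for}\ \ s\le r,\qquad \omega(t,t)\le\beta^{-1}e^{2\beta(t-s_0)}.
\end{equation}
Since $\int_s^T(1+\beta e^{-\beta(t-s)})dt\le T+1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{w2}
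\int_{s_1}^{s_0}e^{2\beta(s-s_0)}\E\|\phi_s\|_1^2ds\le(T+1)\tn{\phi}^2 .
\end{equation}
From (\ref{small}), (\ref{zeta}) and (\ref{w2}) we get
\begin{equation}\label{w3}
\tn{\nabla y}\le C\tn{\zeta},\qquad \tn{\zeta}\le C\left(\tn{p}+\tn{q}\right).
\end{equation}

Let us estimate $p$. By (\ref{rho}), $\rho_t=0$ for $t>s_0$. The It\^o isometry and (\ref{w1}) give
$$\tn{p}^2\le\beta^{-1}\int_{s_1}^{s_0}e^{2\beta(t-s_0)}\E|\rho_t|^2dt .$$
For the last term of (\ref{rho}), the Cauchy--Schwarz inequality and the It\^o isometry give
$$\int_{s_1}^{s_0}e^{2\beta(t-s_0)}\E\left|\int_t^{s_0}\nabla_t\kappa_r\,dr\right|^2dt\le T\int_{s_1}^{s_0}e^{2\beta(r-s_0)}\E|\kappa_r|^2dr .$$
Thus, by (\ref{rhoest}) and (\ref{w2}),
\begin{equation}\label{pest}
\tn{p}^2\le CL^2\beta^{-1}\tn{\zeta}^2+Ce^{-cL^2}.
\end{equation}

Next we estimate $q$. Fix $i,k,t$ and let $\tau=\tau_i^k(t)$. The $k$-th row of $q_{i,s}(t)$ is $\nabla_s\E_\tau y^k_t$. It vanishes for $s\in(s_1,s_0)$ if $\tau\le s_1$, and by (\ref{foc}) also if $\tau>s_0$. In the remaining case, the It\^o isometry gives
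$$\E\int_{s_1}^{\tau}\omega(s,t)|\nabla_s\E_\tau y^k_t|^2ds\le\omega(\tau,t)\E|\E_\tau y^k_t|^2 .$$
In (\ref{foc}), the integrand vanishes for $r>s_0$ and the last term vanishes for $t>s_0$. Apply to that integral the inequality $|\int_\tau^{t\wedge s_0}F_rdr|^2\le2\beta^{-1}\int_\tau^{t\wedge s_0}e^{\beta(r-\tau)/2}|F_r|^2dr$. Then (\ref{bayes}), (\ref{w1}) and $L^2\le\beta/2$ yield
\begin{align*}
\omega(\tau,t)\E|\E_\tau y^k_t|^2&\le\frac{CL^2}{\beta}\int_\tau^{t\wedge s_0}\omega(r,t)\E|\nabla_ry_t|^2dr\\
&\quad+\frac{CL^2}{\beta}\mathbb I_{t\le s_0}e^{2\beta(t-s_0)}\E\|\zeta_t\|_1^2+Ce^{-cL^2}.
\end{align*}
Integrate in $t$ and use (\ref{w2}) and (\ref{w3}). It follows that $q$ also satisfies the bound (\ref{pest}).

We have shown that for some $C_1\ge1$ and $c_1>0$,
$$\tn{\zeta}^2\le C_1L^2\beta^{-1}\tn{\zeta}^2+C_1e^{-c_1L^2}.$$
Choose $\beta=2C_1L^2$. Since $\omega\ge e^{-2\beta\epsilon}/(1+\beta)$,
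$$\E\int_{s_1}^{s_0}\|\zeta_s\|_2^2ds\le2C_1\left(1+2C_1L^2\right)e^{(4C_1\epsilon-c_1)L^2}.$$
Take $\epsilon=\epsilon_0\wedge\frac{c_1}{8C_1}$ and let $L\to\infty$. Then $\zeta_s=0$ for $s>s_1$. The step size does not depend on $s_0$, and so $\zeta=0$.

\medskip\noindent
\textbf{Step IV:}
Since $\zeta=0$, the processes $x,b,u,y$ are deterministic and $\varsigma=0$. From (\ref{foc}) we get $y_i=Vx_i+u=0$. From (\ref{rho}) we get $\rho_i=0$, which now reads $\Gamma_ix_i+V^*b_i=0$. Also $\sum_iw_ib_i=0$. So $(x,b,u)$ solves (\ref{mean}) with zero right side, and it vanishes by Lemma \ref{linear}. In view of (\ref{vol}), the two equilibria coincide.

Finally, by Step I every bounded solution of (\ref{system}) produces a regular equilibrium. The solution is recovered from this equilibrium through $M=\nabla\mu$, $A_i=\nabla\gamma_i/w_i$ and $I+G_i=(I-\nabla\lambda_i)^{-1}$. Hence (\ref{system}) has only one bounded solution.
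\qed

\begin{thebibliography}{99}

\bibitem{Ba} K. Bahlali, Backward stochastic differential equations with locally Lipschitz coefficient, C. R. Acad. Sci. Paris S\'er. I 333 (2001), 481--486.

\bibitem{BD} P. Bank and Y. Dolinsky, A note on utility indifference pricing with delayed information, SIAM J. Financial Math. 12 (2021), SC31--SC43.

\bibitem{Br} F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, RAIRO Anal. Num\'er. 8 (1974), 129--151.

\bibitem{C} P. Cheridito, Representations of Gaussian measures that are equivalent to Wiener measure, S\'eminaire de Probabilit\'es XXXVII, Springer (2003), 81--89.

\bibitem{CL} J. H. Choi and K. Larsen, Taylor approximation of incomplete Radner equilibrium models, Finance Stoch. 19 (2015), 653--679.

\bibitem{D} Y. Dolinsky, Exponential utility maximization with delay in a continuous time Gaussian framework, Systems Control Lett. 206 (2025), 106270.

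\bibitem{D2} Y. Dolinsky, Long-horizon investment with delayed information in a mean-reverting market, arXiv:2610.21447 (2026).

\bibitem{DZ} Y. Dolinsky and O. Zuk, Exponential utility maximization in a discrete time Gaussian framework, SIAM J. Financial Math. 14 (2023), SC31--SC41.

\bibitem{Du} D. Duffie, Presidential address: Asset price dynamics with slow-moving capital, J. Finance 65 (2010), 1237--1267.

\bibitem{ESX} L. Escauriaza, D. C. Schwarz and H. Xing, Radner equilibrium and systems of quadratic BSDEs with discontinuous generators, Ann. Appl. Probab. 32 (2022), 3492--3536.

\bibitem{Ha} O. D. Hart, On the optimality of equilibrium when the market structure is incomplete, J. Econom. Theory 11 (1975), 418--443.

\bibitem{H} M. Hitsuda, Representation of Gaussian processes equivalent to Wiener process, Osaka J. Math. 5 (1968), 299--312.

\bibitem{HS} H. Hong and J. C. Stein, A unified theory of underreaction, momentum trading, and overreaction in asset markets, J. Finance 54 (1999), 2143--2184.

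\bibitem{KXZ} C. Kardaras, H. Xing and G. \v{Z}itkovi\'c, Incomplete stochastic equilibria for dynamic monetary utility, arXiv:1505.07224.

\bibitem{SZ} Y. F. Saporito and J. Zhang, Stochastic control with delayed information and related nonlinear master equation, SIAM J. Control Optim. 57 (2019), 693--717.

\bibitem{S} L. A. Shepp, Radon--Nikodym derivatives of Gaussian measures, Ann. Math. Statist. 37 (1966), 321--354.

\bibitem{XZ} H. Xing and G. \v{Z}itkovi\'c, A class of globally solvable Markovian quadratic BSDE systems and applications, Ann. Probab. 46 (2018), 491--550.

\end{thebibliography}

\end{document}
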